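# SHORT PROOFS FOR QUANTILE REGRESSION WITH A MISMEASURED DEPENDENT VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hausman, Luo and Palmer (2016) state two main theorems on linear quantile regression with an additive error in the outcome. The first identifies the coefficients and the error law. I prove it at full strength in three paragraphs, assuming only bounded coefficients, a mean-zero error, a nonsingular design, and one continuously varying regressor with a strictly increasing coefficient. The second gives a rate and asymptotic normality for a sieve maximum-likelihood estimator. As printed it is vacuous, and its rate is unattainable by the step-function sieve it uses. I prove all its conclusions, with the same growth conditions, under repaired and partly stronger hypotheses: a continuous spline sieve, smooth coefficients, bounded regressors, and an ordinary smooth parametric error with derivative and moment bounds. The proof rests on one Fourier inequality and one scalar score equation.

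**Keywords:** Measurement Error, Quantile Regression, Random Coefficients, Sieve Estimation

## 1. Introduction

Independent noise in the outcome is harmless for least squares, but it moves conditional quantiles. Hausman, Luo and Palmer (2016), henceforth HLP, show that the coefficients of a linear quantile model can nevertheless be recovered (their Theorem 1). They then study the limit distribution of a sieve maximum-likelihood estimator (their Theorem 2). This paper simplifies both arguments.

For identification, HLP expand a ratio of characteristic functions in a power series, solve a moment problem, and use the completeness of the powers of one coefficient function. These steps can be avoided by leaving the error inside the intercept. Varying one regressor reveals the joint law of its random slope and that intercept. The slope is strictly increasing in the latent rank, so it reveals the rank. Regressing the intercept on the rank then gives the other coefficients as the fitted value and the error as the residual. This proves HLP's Theorem 1 under weaker assumptions, since the error needs only to have mean zero.

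HLP's route to Theorem 2 passes through a Donsker property, a general sieve consistency theorem, preliminary rates, an eigenvalue bound, a matrix perturbation argument, an eigenvector assumption, and a second general theorem for the error parameter. Here one Fourier inequality, applied to two test functions, gives both the rate and the degree of ill-posedness. One scalar score equation then gives both limit laws. The only empirical-process result used is a maximal inequality for finite-dimensional Lipschitz families.

My version of Theorem 2 has HLP's conclusions and growth conditions, but **not their printed hypotheses**, which no model satisfies. Besides repairing these, I assume bounded regressors, ordinary smoothness, and bounds on the derivatives and moments of the error density. Section 4.1 lists the differences.

Several ideas are borrowed. HLP already vary one regressor in the characteristic function and recover its coefficient first.[^1] Recovering the joint law of random coefficients from limited regressor variation is classical (Beran and Millar, 1994; Masten, 2018). Gaillac and Gautier (2021) allow an unrestricted intercept, and they note that quantile regression is a random-coefficient model. The first paragraph of my identification proof is an elementary case of their Section 3.3. Bounding Wasserstein distance by Hellinger distance through smoothing follows Nguyen (2013) and Gao and van der Vaart (2016); Bariletto et al. (2026) treat an unknown scale. The likelihood-ratio argument is a simple form of that in Wong and Shen (1995), and the use of Riesz representers follows Shen (1997). Cutting off a polynomial inside each cell, and approximating a function by projecting its derivative, are standard finite-element devices.

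[^1]: A revised version appeared as Hausman, Liu, Luo and Palmer (2021). Callaway et al. (2026) apply its identification result. Su (2026) extends it to endogenous regressors, assuming exponential moments and a nonvanishing characteristic function for the error. Numbering and comparisons of proofs here refer to the April 2016 text. I have not examined the proofs in these later papers and do not claim to reprove their asymptotic results.

Section 2 treats identification, Section 3 gives four bounds for the likelihood, and Section 4 applies them to the sieve estimator. Section 5 concludes, and the Appendix contains the proofs.

*Notation.* Regressors are row vectors and coefficients are column vectors. For a function $p$ on $[0,1]$ and a vector $\delta$, put $\|(p,\delta)\|_i=\|p\|_{L^i}+|\delta|$ for $i=1,2$, and $\|(p,\delta)\|_\infty=\sup|p|+|\delta|$. Positive constants $c,C$ depend only on the model, and $L$ denotes a function of the form $C(1+|y|)^C$. All three may change from line to line. The sample mean is $\mathbb E_n$, and $\mathbb G_n=\sqrt n(\mathbb E_n-E)$.

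## 2. Model and Identification

We observe $x\in\mathbb R^d$ and
$$y=x\beta_0(U)+\varepsilon_0,$$
where $U$ is uniform on $[0,1]$ and $x,U,\varepsilon_0$ are independent. Let $\mathcal X$ be the support of $x$. Write $x=(t,z)$ with $t$ scalar, and split $\beta=(\beta_1,\beta_{-1})$ accordingly.

*Condition A1* (Properties of $x$).

1. $E[x'x]$ is nonsingular.
2. For almost every $z$, the set $T_z=\{t:(t,z)\in\mathcal X\}$ has a limit point in $\mathbb R$.

**Theorem 1** (Global Identification). *Assume A1. Let $\beta,\beta_0:[0,1]\to\mathbb R^d$ be bounded and measurable, with $\beta_1$ nondecreasing and $\beta_{0,1}$ strictly increasing. Let $\varepsilon,\varepsilon_0$ have mean zero and be independent of $U$. If $x\beta(U)+\varepsilon$ and $x\beta_0(U)+\varepsilon_0$ have the same law for almost every $x$, then $\beta=\beta_0$ almost everywhere, and $\varepsilon$ has the law of $\varepsilon_0$.*

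*Proof.* Appendix A.1. □

HLP's Conditions C1, C2 and C3(4) imply these hypotheses. Under their C1, the coordinates of $\beta$ are monotone and $\beta_0$ is continuous, so equality holds at every $\tau\in(0,1)$. It also holds at an endpoint if $\beta$ is continuous there. Without that convention, endpoint values have no effect on the data. Theorem 1 therefore contains HLP's Theorem 1.

## 3. Bounds for the Likelihood

From now on the error has density $f(\cdot|\sigma)$ and characteristic function $\phi_\sigma$, where $\sigma\in\Sigma\subset\mathbb R^{d_\sigma}$. Fix integers $r\ge\lambda\ge2$.

*Condition A2* (Properties of $\beta_0$). The set $\mathcal X$ is bounded and $\beta_0\in C^{r+1}[0,1]$. Each $\beta_{0,k}$ takes values in the interior of a compact interval $B_k$. For some $c_1>0$, the derivatives satisfy $\beta_{0,k}'\ge c_1$ and $x\beta_0'\ge c_1$ for all $k$ and $x\in\mathcal X$.

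*Condition A3* (Properties of $f$).

1. $\Sigma$ is compact and convex, with $\sigma_0$ in its interior. The densities are positive and have mean zero. Each absolute moment is bounded over $\Sigma$.
2. There is a point $a$ such that, for $j\le\lambda$ and $|m|\le2$, the derivatives $\partial_\varepsilon^j\partial_\sigma^m f$ are jointly continuous off $\{\varepsilon=a\}$ and satisfy
$$|\partial_\varepsilon^j\partial_\sigma^m f|\le C(1+|\varepsilon|)^C f.$$
For $j\le\lambda-2$ they are continuous everywhere.
3. $|\phi_{\sigma_0}(s)|\ge c(1+|s|)^{-\lambda}$ for all real $s$.

Thus $\partial_\varepsilon^\lambda f$ and $\partial_\varepsilon^\lambda\partial_\sigma f$ are integrable functions plus point masses at $a$. Integrating by parts $\lambda$ times gives, uniformly in $\sigma$,
$$|\partial_\sigma\phi_\sigma(s)|\le C(1+|s|)^{-\lambda}\le C|\phi_{\sigma_0}(s)|.\tag{3.1}$$
Also $f\le\int|\partial_\varepsilon f|\le C$.

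Let $M$ be the set of $\beta:[0,1]\to\prod_kB_k$ such that every $\beta_k$, and every $x\beta$ with $x\in\mathcal X$, is nondecreasing. Fix $K$ with $|x\beta|\le K$ for all such $x$ and $\beta$. For $\theta=(\beta,\sigma)$ in the convex set $\Theta=M\times\Sigma$, the conditional density of $y$ is
$$g_\theta(y|x)=\int_0^1f(y-x\beta(\tau)|\sigma)\,d\tau.$$
The score in a bounded direction $v=(p,\delta)$ is
$$S_\theta v=\frac1{g_\theta}\int_0^1\big[\delta'\partial_\sigma f-xp(\tau)\,\partial_\varepsilon f\big](y-x\beta(\tau)|\sigma)\,d\tau,$$
with right derivatives at $a$. Write $g_0$ and $S$ for the values at $\theta_0$. Put $\langle v,w\rangle_I=E[Sv\,Sw]$, with associated seminorm $\|\cdot\|_I$.

*Condition A4* (Identification of $\sigma$).

1. $f(\cdot|\sigma)\ne f(\cdot|\sigma_0)$ when $\sigma\ne\sigma_0$.
2. $|\delta|\le C\|(p,\delta)\|_I$ for all bounded directions $(p,\delta)$.

Part 1 follows from HLP's C4. Part 2 is their C5, read with the square integrated over the data.

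**Example.** Given A1 and A2, the Laplace family $f=e^{-|\varepsilon|/\sigma}/(2\sigma)$ satisfies A3 and A4 with $\lambda=2$, when $\Sigma\subset(0,\infty)$ is a compact interval around $\sigma_0$. Only A4(2) needs an argument. On $\{y>K\}$, the score is $\delta y/\sigma_0^2$ plus a function of $x$. Given this event and $x$, the variance of $y$ is $\sigma_0^2$. Hence $\|(p,\delta)\|_I^2\ge\delta^2\sigma_0^{-2}\Pr(y>K)$.

Let $\|\cdot\|_\nu$ be the $L^2$ norm for $d\nu=dy\,dP_x$. Let $h(\theta)=\|\sqrt{g_\theta}-\sqrt{g_0}\|_\nu$ be the Hellinger distance, and let $h_x(\theta)$ be its version at fixed $x$, so that $Eh_x^2=h^2$. Call $\theta$ *steep* if $x\beta(\tau)-c_1\tau/2$ is nondecreasing for every $x\in\mathcal X$.

The four lemmas below assume A1–A4. The first collects routine calculus.

**Lemma 1** (Smoothness). *For $\theta,\tilde\theta\in\Theta$:*

1. *$|\log g_\theta-\log g_{\tilde\theta}|\le L\|\theta-\tilde\theta\|_\infty$. For each $L$, $\|L(\sqrt{g_\theta}-\sqrt{g_{\tilde\theta}})\|_\nu\le C\|\theta-\tilde\theta\|_\infty$.*
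2. *$|S_\theta v|\le L\|v\|_\infty$. If $\theta$ is steep, then $|S_\theta v-S_{\tilde\theta}v|\le L\|v\|_\infty\|\theta-\tilde\theta\|_\infty$.*
3. *$\|\sqrt{g_\theta}-\sqrt{g_0}-\tfrac12\sqrt{g_0}\,S(\theta-\theta_0)\|_\nu\le C\|\theta-\theta_0\|_\infty^2$.*

The second is a first-order form of Theorem 1. It removes $\sigma$ from the later estimates.

**Lemma 2** (Control of $\sigma$). *For each $\gamma>0$ there is $C_\gamma$ such that*
$$|\delta|\le C_\gamma h(\theta)+\gamma\|p\|_1\qquad\text{whenever }\theta=\theta_0+(p,\delta)\in\Theta.$$

Divide $[0,1]$ into $J$ equal *cells*, with knots $\tau_j=j/J$. Let $\mathcal P_J$ be the space of continuous $\mathbb R^d$-valued functions that are polynomials of degree at most $r$ on each cell. Equivalence of norms on polynomials gives, for $q\in\mathcal P_J$,
$$\|q\|_\infty\le CJ\|q\|_1,\qquad\|q\|_\infty\le C\sqrt J\,\|q\|_2,\qquad\|q'\|_\infty\le CJ\|q\|_\infty.\tag{3.2}$$

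**Lemma 3** (Inversion). *There is $c_0>0$ such that the following hold.*

1. *For $\theta\in\Theta$, $\|\theta-\theta_0\|_1\le Ch(\theta)^{1/\lambda}$.*
2. *If also $\beta-\beta_0=q+e$, with $q\in\mathcal P_J$ and $J\|q\|_\infty\le c_0$, then*
$$\|\theta-\theta_0\|_2\le C\big(J^{\lambda-1}h(\theta)+\|e\|_2\big).$$
3. *For $v\in\mathcal P_J\times\mathbb R^{d_\sigma}$, $\|v\|_\infty\le CJ^{\lambda-1/2}\|v\|_I$.*

The last lemma controls the approximation bias and shows that part 3 is sharp.

**Lemma 4** (Oscillating Directions). *Suppose that $p$ is bounded, vanishes outside $N$ cells, and on each cell is orthogonal to the polynomials of degree at most $\lambda-2$. Then*
$$\|(p,0)\|_I\le C\sqrt N\,J^{1/2-\lambda}\|p\|_\infty.$$

*Proofs.* Appendix A.2. □

## 4. Sieve Estimation

**Definition 1** (Sieve Estimator). Given $n$ independent observations, let $\hat\theta=(\hat\beta,\hat\sigma)$ maximize $\mathbb E_n\log g_\theta$ over the compact set $\Theta_J=(M\cap\mathcal P_J)\times\Sigma$.

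**Theorem 2** (Rate and Normality). *Assume A1–A4, and let $J=J_n$ satisfy*
$$\text{(a)}\quad J^{2\lambda+1}/\sqrt n\to0,\qquad\qquad\text{(b)}\quad J^{\lambda+r}/\sqrt n\to\infty.$$
*Then:*

1. *$\|\hat\theta-\theta_0\|_2=O_p(J^\lambda/\sqrt n)$.*
2. *For each $k$ and each sequence of knots $\tau_j$, there are numbers $\mu_{kjJ}\asymp\sqrt n\,J^{1/2-\lambda}$ such that*
$$\mu_{kjJ}\big(\hat\beta_k(\tau_j)-\beta_{0,k}(\tau_j)\big)\to_d\mathcal N(0,1).$$
3. *$\sqrt n(\hat\sigma-\sigma_0)\to_d\mathcal N(0,V)$ for a positive definite matrix $V$.*

*Proof.* Appendix A.3. □

### 4.1. Relation to the printed statement

Conditions (a) and (b) are those HLP impose for the rate. For normality they add an eigenvector assumption, C10, and require $J^{\lambda+r-\alpha}/\sqrt n\to\infty$ with $\alpha\ge1/2$. Neither is needed here. When their stronger growth condition holds, the exact order of $\mu_{kjJ}$ gives their two side conclusions, $\mu_{kjJ}/J^r\to0$ and $J^{\lambda-\alpha}/\mu_{kjJ}=O(1)$.

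The printed statement has two defects.

*The error condition is contradictory.* Their C8 requires both $f\in C^{\lambda-1}$ and a point mass in $f^{(\lambda)}$. But such a point mass is a jump of $f^{(\lambda-1)}$. Condition A3 keeps the point mass in the $\lambda$th derivative and lowers the continuity by one order. Since $f$ remains continuous, $\lambda\ge2$. The Laplace law then has $\lambda=2$, as in HLP's discussion of C6, rather than the value $1$ in their remark after C8.

*Step functions cannot attain the rate.* Their Definition 1 uses piecewise constant functions. Since $\beta_{0,k}'\ge c_1$, every such function is at $L^2$ distance at least $c/J$ from $\beta_0$. Yet (a) makes the claimed rate $o(J^{-\lambda-1})$. Their statement leaves $r$ undefined, and their proof ties it to the order of a spline. I take $r$ to be the degree and assume the matching smoothness $\beta_0\in C^{r+1}$. Conditions (a) and (b) force $r>\lambda+1$, so assuming $r\ge\lambda$ loses nothing.

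Beyond these repairs, I use the following assumptions that their theorem does not list.

- The regressors are bounded and $x\beta_0'\ge c_1$. Their appendix uses both.
- Candidate quantile functions $x\beta$ are nondecreasing, as in their description of the model.
- Condition A3(3) holds. This is their C6, which they assert follows from C8.
- The set $\Sigma$ is convex, and the derivative and moment bounds in A3 hold. These bounds replace their C9 and are stronger than it.

I do not claim Theorem 2 without these assumptions.

## 5. Conclusion

A strictly increasing random slope reveals the latent rank, which reduces HLP's identification theorem to a regression. Under A1–A4, the same observation at first order separates the error parameter from the coefficients. One inversion inequality and one score equation then give the repaired sieve theorem, together with the exact order of its pointwise normalization.

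## Appendix A. Proofs of Lemmas and Theorems

### A.1. The theorem in Section 2

**Proof of Theorem 1.** The two characteristic functions are continuous in $x$, so they agree on all of $\mathcal X$. Fix $z$ such that $T_z$ has a limit point. Put
$$A=\beta_1(U),\qquad W=z\beta_{-1}(U)+\varepsilon,$$
and define $A_0,W_0$ likewise. For real $s$ and $t\in T_z$,
$$Ee^{i(stA+sW)}=Ee^{i(stA_0+sW_0)}.$$
Both sides are entire in $t$ because $A$ and $A_0$ are bounded, so equality holds for every $t$. The points $(st,s)$ are dense in $\mathbb R^2$. Hence $(A,W)$ and $(A_0,W_0)$ have the same law.

In particular, the nondecreasing functions $\beta_1$ and $\beta_{0,1}$ are quantile functions of the same law, so they agree almost everywhere. As $\beta_{0,1}$ is strictly increasing, the distribution function $F$ of that law satisfies $F(A)=F(A_0)=U$ almost surely. Hence $(U,W)$ and $(U,W_0)$ have the same law.

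This joint law determines the regression $E[W|U]=z\beta_{-1}(U)$ and the law of the residual $W-E[W|U]=\varepsilon$. So $\varepsilon$ has the law of $\varepsilon_0$, and $z\beta_{-1}=z\beta_{0,-1}$ almost everywhere. By A1, the admissible values of $z$ contain a basis of $\mathbb R^{d-1}$. Thus $\beta_{-1}=\beta_{0,-1}$ almost everywhere. □

### A.2. The lemmas in Section 3

**Proof of Lemma 1.** Put $\eta=\|\theta-\tilde\theta\|_\infty$, and let $\theta_u$, $0\le u\le1$, be the segment joining the two points.

(1) By A3(2), $\log f(y-x\beta_u(\tau)|\sigma_u)$ is $L\eta$-Lipschitz in $u$, uniformly in $\tau$. So is $\log g_{\theta_u}$. Therefore
$$|\sqrt{g_\theta}-\sqrt{g_{\tilde\theta}}|\le L\eta\int_0^1\sqrt{g_{\theta_u}}\,du.$$
Minkowski's inequality and the moment bounds give the second assertion.

(2) Write $S_\theta v=\int_0^1\pi_\theta k_\theta\,d\tau$, where
$$\pi_\theta=f(y-x\beta|\sigma)/g_\theta,\qquad k_\theta=[\delta'\partial_\sigma\log f-xp\,\partial_\varepsilon\log f](y-x\beta|\sigma).$$
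Here $\pi_\theta$ is a probability density in $\tau$ and $|k_\theta|\le L\|v\|_\infty$, which gives the first bound.

Since $\log\pi_{\theta_u}$ is $L\eta$-Lipschitz in $u$, we have $\int|\pi_\theta-\pi_{\tilde\theta}|\le L\eta$. Also $|k_\theta-k_{\tilde\theta}|\le L\eta\|v\|_\infty$ outside the set of $\tau$ where $|y-a-x\beta(\tau)|\le C\eta$. For steep $\theta$ this set has length at most $C\eta$. It is empty unless $|y|\le C$, in which case $\pi_\theta\le C$. The second bound now follows from
$$S_\theta v-S_{\tilde\theta}v=\int\pi_\theta(k_\theta-k_{\tilde\theta})+\int(\pi_\theta-\pi_{\tilde\theta})k_{\tilde\theta}.$$

(3) Take $v=\theta-\theta_0$ and $\theta_u=\theta_0+uv$. For $u<1$, at most one $\tau$ satisfies $y-x\beta_u(\tau)=a$. Differentiation under the integral therefore gives $\partial_u\sqrt{g_{\theta_u}}=\frac12\sqrt{g_{\theta_u}}\,S_{\theta_u}v$. By (1) and (2), this is within $C\|v\|_\infty^2$ of $\frac12\sqrt{g_0}\,Sv$ in $\|\cdot\|_\nu$. Integrate over $u$. □

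**Proof of Lemma 2.** If the claim fails, there are $\theta_n=\theta_0+(p_n,\delta_n)\in\Theta$ with
$$|\delta_n|>n\,h(\theta_n)+\gamma\|p_n\|_1.\tag{A.1}$$
By Helly's selection theorem, a subsequence converges pointwise in $\Theta$. Its limit has $h=0$, by bounded convergence and Fatou's lemma. Theorem 1 and A4(1) give $\delta_n\to0$ and $p_n\to0$ on $(0,1)$. By monotonicity, the latter convergence is locally uniform.

Fix $s\ne0$ and a value $z$ for which $T_z$ has a limit point. Define $(A_n,W_n)$ from $\theta_n$ as in the proof of Theorem 1. For complex $\psi\in C^1(B_1)$, set
$$\Lambda_n\psi=\frac{E[\psi(A_n)e^{isW_n}]-E[\psi(A_0)e^{isW_0}]}{|\delta_n|}.$$
The first expectation equals $\phi_{\sigma_n}(s)\int_0^1\psi(\beta_{n,1})e^{isz\beta_{n,-1}}d\tau$. So (3.1) and (A.1) show that the functionals $\Lambda_n$ are uniformly bounded.

For $\psi(w)=e^{istw}$, the value $\Lambda_n\psi$ is the difference of the characteristic functions of $y$ at $x=(t,z)$, divided by $|\delta_n|$. As functions of $x$, these quotients are uniformly Lipschitz by the same bounds. They are at most $2h_x(\theta_n)/|\delta_n|$ in modulus, which tends to zero in $L^2(P_x)$. Hence they tend to zero at every point of $\mathcal X$.

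The exponentials $e^{istw}$, $t\in T_z$, span a dense subspace of $C^1(B_1)$. Indeed, a continuous functional that annihilates them defines an entire function of $t$ that vanishes on $T_z$. That function is zero, so the functional annihilates every polynomial and is itself zero. It follows that $\Lambda_n\psi\to0$ for every $\psi\in C^1(B_1)$.

Choose real $b,\chi\in C^1(B_1)$ such that $b(A_0)=z\beta_{0,-1}(U)$, $E\chi(A_0)=1$, and $\chi$ has compact support in $(\beta_{0,1}(0),\beta_{0,1}(1))$. The residual $\Delta_n=z\beta_{n,-1}(U)-b(A_n)$ satisfies $|\Delta_n|\le C|p_n(U)|$. For large $n$, the event $\chi(A_n)\ne0$ confines $U$ to a fixed compact subset of $(0,1)$. Consequently
$$E\chi(A_n)-1=O(|\delta_n|),\quad E[\chi(A_n)\Delta_n]=O(|\delta_n|),\quad E[|\chi(A_n)|\Delta_n^2]=o(|\delta_n|).$$
Pass to a subsequence, not depending on $s$, along which the first two quantities divided by $|\delta_n|$ converge to $\kappa_0$ and $\kappa_1$, and $\delta_n/|\delta_n|\to\bar\delta$. Taking $\psi=\chi e^{-isb}$ gives
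$$0=\lim\frac{\phi_{\sigma_n}(s)E[\chi(A_n)e^{is\Delta_n}]-\phi_{\sigma_0}(s)}{|\delta_n|}
=\bar\delta'\partial_\sigma\phi_{\sigma_0}(s)+(\kappa_0+is\kappa_1)\phi_{\sigma_0}(s)$$
for every $s\ne0$. Letting $s\to\infty$ and using (3.1) gives $\kappa_1=0$. Letting $s\to0$ gives $\kappa_0=0$. Hence $\bar\delta'\partial_\sigma f(\cdot|\sigma_0)=0$ with $|\bar\delta|=1$, which contradicts A4(2) at $p=0$. □

**Proof of Lemma 3.** Write $\theta-\theta_0=(p,\delta)$. For $\psi\in C^\lambda[-K-1,K+1]$, put $\|\psi\|_{H^\lambda}=\sum_{j\le\lambda}\|\psi^{(j)}\|_2$. All three parts follow from the inequality
$$\Big|\int_0^1[\psi(x\beta)-\psi(x\beta_0)]\,d\tau\Big|\le C\big(\|\psi\|_{H^\lambda}\,h_x+\|\psi\|_\infty|\delta|\big).\tag{A.2}$$

This is trivial when $|\delta|$ is bounded away from zero. By (3.1), we may therefore assume $|\phi_\sigma|\ge|\phi_{\sigma_0}|/2$. Multiply $\psi$ by a fixed smooth cutoff equal to one on $[-K,K]$. The characteristic functions $\xi,\xi_0$ of $x\beta(U),x\beta_0(U)$ satisfy
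$$\xi-\xi_0=\frac{\phi_\sigma\xi-\phi_{\sigma_0}\xi_0}{\phi_\sigma}+\xi_0\Big(\frac{\phi_{\sigma_0}}{\phi_\sigma}-1\Big).$$
The first numerator is the Fourier transform of $g_\theta-g_0$. Its $L^2$ norm is at most $Ch_x$, because the densities are bounded. The denominator has modulus at least $c(1+|s|)^{-\lambda}$. The second term has $L^2$ norm at most $C|\delta|$, by (3.1) and because $x\beta_0(U)$ has density at most $1/c_1$. Fourier inversion and Cauchy–Schwarz give (A.2).

(1) Let $F,F_0$ be the distribution functions of $x\beta(U),x\beta_0(U)$. Define $\psi$ by $\psi(0)=0$ and $\psi'=\operatorname{sign}(F_0-F)$. The integral in (A.2) then equals $\int|F-F_0|$, which is $\|xp\|_1$ by monotonicity.

Mollifying $\psi$ at scale $\eta\le2$ changes it by at most $C\eta$ and gives it $H^\lambda$ norm at most $C\eta^{1-\lambda}$. Hence
$$\|xp\|_1\le C(\eta+\eta^{1-\lambda}h_x+|\delta|).$$
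Average over $x$, noting that $E\|xp\|_1\ge c\|p\|_1$ by A1(1), and let $\eta\downarrow h^{1/\lambda}$. This gives $\|p\|_1\le C(h^{1/\lambda}+|\delta|)$. Lemma 2 with small $\gamma$ finishes the proof.

(2) Fix a smooth, nonnegative, nonzero function $\zeta$ of period one that vanishes near the integers. Define $\psi$ by $\psi(0)=0$ and
$$\psi'(x\beta_0(\tau))=\zeta(J\tau)\,xq(\tau),$$
with $\psi'=0$ outside the range of $x\beta_0$. The factor $\zeta(J\tau)$ removes the breaks of $q$ at the knots. By A2 and equivalence of norms on each cell,
$$\|\psi\|_{H^\lambda}\le CJ^{\lambda-1}\|q\|_2,\qquad\|\psi\|_\infty\le C\|q\|_2,\qquad\|\psi''\|_\infty\le CJ\|q\|_\infty\le Cc_0.$$
Similarly, using A1(1), $E\int\zeta(J\tau)(xq)^2d\tau\ge c\|q\|_2^2$. By Taylor's formula, the integral in (A.2) is at least
$$\int_0^1\zeta(J\tau)\,xq\,(xq+xe)\,d\tau-Cc_0\|q+e\|_2^2.$$
Averaging (A.2) over $x$ therefore gives
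$$c\|q\|_2^2\le C\|q\|_2\big(J^{\lambda-1}h+|\delta|+\|e\|_2\big)+Cc_0\big(\|q\|_2^2+\|e\|_2^2\big).$$
For small $c_0$, it follows that $\|p\|_2\le C(J^{\lambda-1}h+|\delta|+\|e\|_2)$. Again apply Lemma 2 with small $\gamma$.

(3) For small $u>0$, the point $\theta_0+uv$ lies in $\Theta$ and satisfies the hypothesis of (2) with $e=0$. By Lemma 1(3), $h(\theta_0+uv)/u\to\|v\|_I/2$ as $u\downarrow0$. Thus $\|v\|_2\le CJ^{\lambda-1}\|v\|_I$. Now use (3.2). □

**Proof of Lemma 4.** We have $S(p,0)=-\int_0^1H\,xp\,d\tau$, where $H(\tau)=\partial_\varepsilon f(y-x\beta_0(\tau)|\sigma_0)/g_0$. The density $\pi_{\theta_0}$ from the proof of Lemma 1 is at most $1+\int|\partial_\tau\pi_{\theta_0}|\le L$. By A3(2), the function $H$ and its first $\lambda-1$ derivatives are thus bounded by $L$, except at the at most one point $\tau^*$ where $y-x\beta_0(\tau^*)=a$. Its derivatives of order at most $\lambda-3$ are continuous there.

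On a cell not containing $\tau^*$, Taylor's formula puts $H$ within $LJ^{1-\lambda}$ of a polynomial of degree at most $\lambda-2$. On a cell containing $\tau^*$, it is within $LJ^{2-\lambda}$ of such a polynomial, namely zero if $\lambda=2$. Orthogonality gives
$$|S(p,0)|\le L\|p\|_\infty\big(NJ^{-\lambda}+J^{1-\lambda}\mathbf 1_{\mathcal E}\big),$$
where $\mathcal E$ is the event that $\tau^*$ lies in one of the $N$ cells. Given $x$, this event confines $y$ to a bounded set of length at most $CN/J$. So $L$ is bounded on $\mathcal E$ and $\Pr(\mathcal E)\le CN/J$. Take $L^2$ norms and use $N\le J$. □

### A.3. The theorem in Section 4

We use the following standard inequality (van der Vaart and Wellner, 1996, Theorems 2.7.11 and 2.14.2). Let $T$ lie in a ball of radius $R$ in a $D$-dimensional normed space. Suppose measurable functions $F_\theta$ satisfy $|F_\theta-F_{\tilde\theta}|\le G\|\theta-\tilde\theta\|$ for $\theta,\tilde\theta\in T$. Then, with a universal constant,
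$$E\sup_{\theta,\tilde\theta\in T}|\mathbb G_n(F_\theta-F_{\tilde\theta})|\le CR\sqrt{D\,EG^2}.\tag{A.3}$$

**Proof of Theorem 2.** By (b), $J\to\infty$ and $\log n=O(\log J)$.

*Step 1: Approximation.* Define $\beta_*\in\mathcal P_J$ by setting $\beta_*(0)=\beta_0(0)$ and taking $\beta_*'$, on each cell, to be the $L^2$ projection of $\beta_0'$ onto the polynomials of degree at most $r-1$. The error $e=\beta_*-\beta_0$ vanishes at every knot and satisfies
$$\|e'\|_\infty\le CJ^{-r},\qquad\|e\|_\infty\le CJ^{-r-1}.$$
So $\theta_*=(\beta_*,\sigma_0)\in\Theta_J$ for large $n$. Integration by parts shows that on each cell $e$ is orthogonal to the polynomials of degree at most $r-2$. Lemma 4 with $N=J$, Lemma 1(3) and (b) give
$$\|\theta_*-\theta_0\|_I+h(\theta_*)\le CJ^{-\lambda-r}=o(n^{-1/2}).\tag{A.4}$$

*Step 2: Rate.* The likelihood ratio $Z(\theta)=\prod_i(g_\theta/g_0)(y_i|x_i)$ satisfies $EZ=1$ and $E\sqrt Z=(1-h^2/2)^n$. Hence $E(\sqrt{Z(\theta_*)}-1)^2\le nh(\theta_*)^2\to0$. With probability tending to one, therefore, $Z(\hat\theta)\ge Z(\theta_*)\ge1/2$.

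Take an $n^{-2}$-net in $\Theta_J$ for $\|\cdot\|_\infty$, with at most $e^{CJ\log J}$ points. By Markov's inequality applied to $\sqrt Z$, the probability that some net point has both $h\ge J/(2\sqrt n)$ and $Z\ge1/4$ is at most
$$2e^{CJ\log J-J^2/8}\to0.$$
By Lemma 1(1), moving from $\hat\theta$ to its nearest net point changes $\log Z$ by $O_p(1/n)$ and $h$ by $O(n^{-2})$. Thus, with probability tending to one,
$$h(\hat\theta)\le J/\sqrt n.\tag{A.5}$$

We work on this event from now on. By (a), $h(\hat\theta)=o(J^{-2\lambda})$. Lemma 3(1) then shows that $q=\hat\beta-\beta_*$ has $\|q\|_1=o(J^{-2})$, so $J\|q\|_\infty\to0$ by (3.2). Lemma 3(2) and (b) give
$$\|\hat\theta-\theta_0\|_2\le CJ^\lambda/\sqrt n.$$
This proves part 1.

*Step 3: The score equation.* By (3.2), $\hat\theta$ belongs to
$$T=\{\theta\in\Theta_J\cup\{\theta_0\}:\|\theta-\theta_0\|_\infty\le R\},\qquad R=CJ^{\lambda+1/2}/\sqrt n.$$
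On $T$ we have $\|\beta'-\beta_0'\|_\infty\le C(JR+J^{-r})\to0$. For large $n$, every point of $T$ is therefore steep, and no constraint binds at $\hat\theta$.

Let $v\in\mathcal P_J\times\mathbb R^{d_\sigma}$ be any nonrandom sequence of directions with $\|v\|_I=1$. Then $\mathbb E_nS_{\hat\theta}v=0$, and $\|v\|_\infty\le CJ^{\lambda-1/2}$ by Lemma 3(3). Lemma 1(2), (A.3) and (a) yield
$$\sup_{\theta\in T}|\mathbb G_n(S_\theta v-Sv)|=O_p\big(R\sqrt J\,\|v\|_\infty\big)=O_p\big(J^{2\lambda+1/2}/\sqrt n\big)=o_p(1).$$

Since $\int(S_\theta v)g_\theta\,d\nu=0$, the mean of the score satisfies
$$-E\,S_\theta v=\int\big[(\sqrt{g_\theta}+\sqrt{g_0})\,S_\theta v\big]\,\big[\sqrt{g_\theta}-\sqrt{g_0}\big]\,d\nu.$$
For $\theta\in T$, Lemma 1 bounds both brackets in $\|\cdot\|_\nu$. The first is within $CR\|v\|_\infty$ of $2\sqrt{g_0}\,Sv$. The second has norm $h(\theta)$ and is within $CR^2$ of $\frac12\sqrt{g_0}\,S(\theta-\theta_0)$. Hence
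$$-E\,S_\theta v=\langle v,\theta-\theta_0\rangle_I+O\big(R\|v\|_\infty h(\theta)+R^2\big).$$
At $\theta=\hat\theta$, the remainder is $O(J^{2\lambda+1}/n)=o(n^{-1/2})$, by (A.5) and (a). Combining these facts with (A.4) gives
$$\sqrt n\,\langle v,\hat\theta-\theta_*\rangle_I=\mathbb G_nSv+o_p(1)\to_d\mathcal N(0,1).\tag{A.6}$$
The limit follows from Lyapunov's theorem, since $Sv$ has mean zero, variance one, and fourth moment at most $CJ^{4\lambda-2}=o(n)$.

*Step 4: The two limit laws.* By Lemma 3(3), $\langle\cdot,\cdot\rangle_I$ is an inner product on $\mathcal P_J\times\mathbb R^{d_\sigma}$. Every nonzero linear functional $\ell$ on this space has the form $\omega\langle v,\cdot\rangle_I$, where $\|v\|_I=1$ and $\omega=\sup_{w\ne0}\ell(w)/\|w\|_I$. So (A.6) says that
$$\sqrt n\,\ell(\hat\theta-\theta_*)/\omega\to_d\mathcal N(0,1).$$

For part 2, take $\ell(p,\delta)=p_k(\tau_j)$ and $\mu_{kjJ}=\sqrt n/\omega$, and recall that $\beta_*(\tau_j)=\beta_0(\tau_j)$. Lemma 3(3) gives $\omega\le CJ^{\lambda-1/2}$.

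For the reverse bound, let $Q$ be the difference of the Legendre polynomials of degrees $\lambda$ and $\lambda-1$, shifted to $[0,1]$ and scaled so that $Q(0)=1$. Then $Q(1)=0$, and $Q$ is orthogonal to the polynomials of degree at most $\lambda-2$. Put $p_k(\tau)=Q(J|\tau-\tau_j|)$ on the cells adjacent to $\tau_j$. Let $p_k$ vanish elsewhere, and let the other coordinates of $p$ vanish. Then $p\in\mathcal P_J$ and $\ell(p,0)=1$. Lemma 4 with $N\le2$ gives $\omega\ge cJ^{\lambda-1/2}$.

For part 3, take $\ell(p,\delta)=b'\delta$ for a fixed vector $b\ne0$. Every continuous function is a uniform limit of elements of $\mathcal P_J$, and $\|\cdot\|_I\le C\|\cdot\|_\infty$. Hence
$$\omega^2\to\sup_{p\text{ continuous},\ \delta\ne0}\frac{(b'\delta)^2}{\|(p,\delta)\|_I^2}.$$
This limit is finite by A4(2), and it is positive, as $(p,\delta)=(0,b)$ shows. It is a pointwise limit of quadratic forms in $b$, so it equals $b'Vb$ for a positive definite matrix $V$. The Cramér–Wold device completes the proof. □
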